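# TRAP NUMBERS AND THE COST OF DELETION IN ONLINE ROBUST AVERAGE-REWARD REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In single-trajectory robust average-reward learning with a separate $f$-divergence budget for each state–action pair, an adversary that can delete transitions but not create them leaves minimax policy regret at $\widetilde\Theta(\sqrt T)$. We ask whether deletion is still harmless when the actions at a state share one budget. It is not. Without creation, the exponent is $1/2$ if deletion is impossible and $2/3$ otherwise, even when all positive transition probabilities are bounded below and the robust core is weakly communicating. For smooth divergences, including KL and $\chi^2$, we then determine the exponent when the budget has a positive shadow price. It depends on the *trap number* $\nu$, the largest number of recurrent classes that a policy and the adversary can produce. Let $\alpha(n)=(2n-1)/(3n-1)$. Below the Bellman radius, the smallest exponent valid for all state spaces is $\alpha(\nu)=\frac12,\frac35,\frac58,\dots$. With no radius restriction, it is $\alpha(2^{\nu-1})=\frac12,\frac35,\frac7{11},\dots$. These rates require frequent policy changes: with three traps, a learner that makes $O(T^{2/3})$ changes has regret $\Omega(T^{2/3})$.

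## 1 INTRODUCTION

An adversary in a robust MDP can alter the transition graph by creating edges or by deleting them. Anonymous (2027) showed that these operations affect online learning very differently. Creation raises the policy-regret exponent from $1/2$ to $2/3$. Deletion produces three structural radii $\delta_f^*\le\delta_f^\dagger\le\delta_f^{\rm bell}$, but the exponent stays at $1/2$ up to the last of them. In that model, each action has its own budget.

We study the same regret when the actions at a state draw on a common budget:

$$\mathcal U^P:=\Big\{Q:\ \sum_a D_f(Q_{s,a}\,\|\,P_{s,a})\le\delta\ \text{ for every } s\Big\}.\tag{1}$$

Does deletion now have a statistical cost, and if so, which radii determine it?

Under (1), an optimal policy may hedge by giving some action a very small probability. That action may lead to a set of states which the nominal process leaves quickly, but which the adversary can seal by deleting its exits. Such a *trap* can determine the robust gain while supplying almost no data. Traps can also lie behind other traps. Our contributions are as follows.

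- We show that, without creation, the exponent under (1) is $1/2$ when $f(0)=\infty$ and $2/3$ when $f(0)<\infty$.
- We define a sequence of trap radii. Under a lower bound on the shadow price of the budget, we determine the optimal exponent for every trap number. It increases strictly at each trap radius. For three or more traps, it also increases at $\delta_f^{\rm bell}$.
- We give an algorithm attaining these exponents. It chooses exploration probabilities by a fixed point, so that each state spends the same regret budget.
- We prove that a polynomial number of policy changes is necessary for these rates once there are three traps.

## 2 Related Work

The closest work is Anonymous (2027). We use its regret, deletion cost, closable sets and radii. We also adapt four of its techniques: Lipschitz bounds from convexity, making unwanted states transient below the Bellman radius, optional stopping within doubling episodes, and a statewise two-point bound. Its square-root analysis compares adversarial and nominal occupation measures over finitely many deterministic policies. For randomized policies, that ratio is unbounded. Latham & Moharrami (2026) obtain square-root regret for separate KL budgets, under a support condition that excludes deletion.

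Sets of the form (1) are called $s$-rectangular, and their optimal policies may need to randomize (Wiesemann et al., 2013). For average reward, Wang & Si (2025) study the Bellman equation. Lu et al. (2026) give generative-model guarantees, with KL and Cressie–Read radii small enough to preserve supports. Dong et al. (2022) give square-root regret bounds for finite-horizon $s$-rectangular problems. He et al. (2025) relate episodic robust regret to a ratio of adversarial to nominal visitation probabilities. We know of no earlier minimax regret rates for (1) on a continuing trajectory.

Finite stochastic partial monitoring has no exponent strictly between $1/2$ and $2/3$ (Bartók et al., 2011), whereas games with infinitely many outcomes do (Lattimore, 2022). Our intermediate exponents arise in tabular MDPs with one fixed divergence. Exploring through small perturbations of quadratic cost is a familiar idea in dynamic pricing (Keskin & Zeevi, 2014). Our episode structure follows Jaksch et al. (2010).

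## 3 Preliminaries

An instance $(P,r)$ has at most $S$ states and at most $A$ actions per state. Action sets may depend on the state. The reward $r(s,a)\in[0,1]$ is known and the kernel $P$ is unknown. For a stationary policy $\pi$ and a kernel $Q$, write $\pi_s=\pi(\cdot\mid s)$, let $Q_\pi$ be the induced chain, and let $g^\pi_Q(s)$ be its average reward from $s$.

Throughout, $\delta>0$ and $f$ is a no-creation generator. That is, $f$ is convex and lower semicontinuous on $[0,\infty)$, finite on $(0,\infty)$ and strictly convex at $1$, with $f(1)=0$ and $f(x)/x\to\infty$. After adding a multiple of $x-1$, we may assume $f\ge0$. The divergence $D_f(q\|p)$ equals $\sum_{p_i>0}p_if(q_i/p_i)$ if $\operatorname{supp}q\subseteq\operatorname{supp}p$, and is infinite otherwise. It is jointly convex and lower semicontinuous.

We call $f$ *smooth* if $f(0)<\infty$, $f\in C^2(0,\infty)$, and $\inf_{(0,M]}f''>0$ for every $M$. KL and $\chi^2$ are smooth.

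The least divergence needed to delete successors of total mass $x$ is

$$\theta_f(x)=xf(0)+(1-x)f\big(1/(1-x)\big),\qquad \theta_f(0)=0,\quad\theta_f(1)=\infty .$$

This function is nondecreasing. If $f(0)<\infty$, it is finite and continuous on $[0,1)$ and tends to infinity at $1$ (Anonymous, 2027, Lemmas 2 and 4).

A nonempty set $Z$ is *$\delta$-closable* if each $s\in Z$ has an action with $\theta_f(P(Z^c\mid s,a))\le\delta$. It is *$\delta$-closed* if this holds for all actions, and *nominally closable* if each $s\in Z$ has an action with $P(Z^c\mid s,a)=0$. We keep the radii of Anonymous (2027), which have the following descriptions.

- $\delta<\delta_f^{\rm bell}(P)$ means that no $\delta$-closed set is disjoint from a nominally closable set.
- The *robust core* is the graph of edges $e$ with $\theta_f(P(e))>\delta$. The condition $\delta<\delta_f^*(P)$ means that its rows are nonempty, and that every set closed in it under all actions meets every set closed in it under some policy. This implies $\delta<\delta_f^{\rm bell}(P)$.

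For a distribution $b$ over the actions at $s$, define

$$\Phi_{P,s}(b,h):=\min_{Q\in\mathcal U^P}\sum_ab(a)\big[r(s,a)+Q_{s,a}^\top h\big].$$

The Bellman equation is

$$g+h(s)=\max_b\Phi_{P,s}(b,h)\quad\text{for all }s.\tag{2}$$

If (2) holds, telescoping shows that $g$ is the optimal robust gain from every state, and that each greedy policy attains it. A *price* of a greedy row $\pi_s$ is a Lagrange multiplier of the budget constraint in $\Phi_{P,s}(\pi_s,h)$.

At time $t$, the learner uses its history, including $S_t$, to announce a stationary policy $\pi_t$. It draws $A_t\sim\pi_t(\cdot\mid S_t)$ and observes a transition from $P$. Its regret is

$$\operatorname{Reg}(T):=\sum_{t<T}L(\pi_t,S_t),\qquad L(\pi,s):=g-\inf_{Q\in\mathcal U^P}g^\pi_Q(s).$$

An instance is *$B$-bounded* if $P$ is communicating, its positive entries are at least $1/B$, and (2) has a solution with span $\operatorname{sp}(h)\le B$. Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on $S,A,B,f,\delta,\nu$. They never depend on $T$ or on the accuracy parameter $\varepsilon$.

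## 4 Trap radii and coverage

Define the *trap radii*

$$\delta_f^{(j)}(P):=\min\{\delta'\ge0:\ P\text{ has }j\text{ pairwise disjoint }\delta'\text{-closable sets}\},\qquad\min\varnothing:=\infty .$$

The *trap number* at radius $\delta$ is the largest $j$ with $\delta^{(j)}_f(P)\le\delta$.

**Proposition 1.** *We have $\delta\ge\delta_f^{(j)}(P)$ if and only if $Q_\pi$ has at least $j$ recurrent classes for some policy $\pi$ and some $Q\in\mathcal U^P$.*

For smooth $f$, a $B$-bounded instance is *$(B,\nu)$-regular* if it satisfies two further conditions:

1. $\delta+1/B<\delta_f^{(\nu+1)}(P)$.
2. Some solution of (2) with span at most $B$ has a greedy policy in which every nondeterministic row has a price of at least $1/B$.

The first condition bounds the trap number by $\nu$, with a margin. The second says that the budget binds wherever the policy randomizes. The margin is used through the following lemma.

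**Lemma 1.** *Let $f(0)<\infty$. There is a constant $\kappa\in(0,1/B)$ such that, for all rows $p,\tilde p,q$ and sets $X$, the conditions $\|p-\tilde p\|_1\le\kappa$, $D_f(q\|p)\le\delta$ and $q(X)\le S\kappa$ imply $\theta_f(\tilde p(X))\le\delta+1/B$.*

We now construct an *exploration plan* for a regular instance $(\widetilde P,r)$ and an accuracy $\varepsilon\in(0,1)$. Let $\pi$ be the greedy policy from condition 2, and let $R$ be a recurrent class of $\widetilde P_\pi$. Let $u_s$ be uniform on $\operatorname{supp}\pi_s$.

Let $\mathcal Q$ be the union of the sets $\mathcal U^{P}$ over all $P$ that have the support of $\widetilde P$ and rows within $\ell_1$ distance $\kappa$ of it. For an array $b$ with the support of $\pi$, put

$$m[b](s):=\sup\{\mu(s):\ Q\in\mathcal Q,\ \sigma\le b\text{ a policy on }R,\ \mu\text{ stationary for }Q_\sigma\text{ on }R\}.$$

Write $m:=m[2\pi]$, so that $0<m\le1$ on $R$.

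The plan has two modes. Put $\chi:=\varepsilon^{1/\nu}$. In *closing mode*, a state $s\in R$ is *free* if there are a nonempty $J\subseteq R\setminus\{s\}$ and a policy $\sigma\le2\pi$ on $R$ such that

$$J\text{ is closed under }\widetilde P_\sigma,\qquad\sum_{y\in J}m(y)\|\sigma_y-\pi_y\|_1\le\chi.\tag{3}$$

In *plain mode*, no state is free. For a probability vector $v$ on $R$, set

$$d_s:=\min\Big\{\tfrac14,\sqrt{\tfrac{\varepsilon}{v(s)m(s)}}\Big\},\qquad d'_s:=\min\Big\{\tfrac14,\tfrac{\varepsilon}{\chi v(s)}\Big\}\mathbf 1\{s\text{ is free}\},\tag{4}$$

$$\beta_s:=(1-d_s')\big[(1-d_s)\pi_s+d_su_s\big]+d'_su_s .$$

The chain $\widetilde P_\beta$ is irreducible on $R$, and its stationary law is continuous in $v$. By Brouwer's theorem, we may choose $v$ equal to that stationary law. The plan uses this $v$.

**Theorem 1.** *Let $n=2^{\nu-1}$ in plain mode and $n=\nu$ in closing mode. For every $s\in R$ and $a\in\operatorname{supp}\pi_s$,*

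$$v(s)\beta(a\mid s)\gtrsim\varepsilon,\qquad v(s)\gtrsim\varepsilon^{1-1/n}\,m[4\beta](s).$$

The second inequality compares nominal visit frequencies with every relevant adversarial occupation measure. Its exponent depends on the number of traps and not on the number of states. Appendix A proves the results of this section.

## 5 Trap-adaptive online learning

A row sampled $N$ times has confidence radius $\sqrt{C\log T/N}$ in $\ell_1$ around its empirical distribution. By Hoeffding's inequality and a union bound, we can choose $C$ so that all true rows stay in their confidence balls with probability at least $1-1/T$.

**Algorithm 1.** The inputs are $T,B,\nu$ and a mode. Set $\varepsilon=T^{-n/(3n-1)}$, with $n$ as in Theorem 1. Play uniformly until every confidence radius is at most $\kappa/2$. Then proceed in episodes, ending each one when some visit count has doubled.

1. Among the $(B,\nu)$-regular instances $(\widetilde P,r)$ in the confidence set, choose one whose gain is within $1/T$ of the supremum, and construct its plan. If there is none, play uniformly for the episode.
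2. Outside $R$, announce the uniform policy.
3. At $s\in R$, with probability $1-d_s'$, announce the *local policy*. It equals $\pi$, except that its row at $s$ is $(1-d_s)\pi_s+d_su_s$.
4. Otherwise announce the *closing policy*. With $J,\sigma$ from (3), it equals $\sigma$ on $J$. At $s$ it mixes $u_s$ with weight $T^{-2}$ of the uniform distribution on all actions. Elsewhere it is uniform.

A local policy pays quadratically for a small deviation. A closing policy pays $O(\chi)$ to make the current state transient, after which the choice of action there costs nothing.

**Theorem 2.** *Let $\alpha(n):=(2n-1)/(3n-1)$. The following bounds hold from every initial state.*

*(i) Let $f$ be smooth and let the instance be $(B,\nu)$-regular. In plain mode, Algorithm 1 has*
$$\mathbb E\operatorname{Reg}(T)\lesssim T^{\alpha(2^{\nu-1})}\log^2T.$$
*If $\delta<\delta_f^{\rm bell}(P)$, then in closing mode it has*
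$$\mathbb E\operatorname{Reg}(T)\lesssim T^{\alpha(\nu)}\log^2T.$$

*(ii) On $B$-bounded instances, expected regret $O(T^{2/3}\sqrt{\log T})$ is achievable. If $f(0)=\infty$, expected regret $O(\sqrt T\log^2T)$ is achievable.*

The proof is in Appendix B.

## 6 Minimax rates

Consider three nested regimes: $\delta<\delta_f^*(P)$ (core), $\delta<\delta_f^{\rm bell}(P)$ (sol), and no restriction (any). For a regime $\xi$, let $\mathfrak R^\xi(T)$ be the minimax expected regret over its $B$-bounded instances and all initial states. Let $\mathfrak R^\xi_\nu(T)$ be the same quantity over its $(B,\nu)$-regular instances.

Upper bounds below hold for all fixed $S,A,B$. Lower bounds hold for all large $T$, once $S,A,B$ exceed constants depending on $f$, $\delta$ and, where present, $\nu$ and $\gamma$.

**Theorem 3.**

*(i) The cost of deletion. In each regime,*

$$\mathfrak R^\xi(T)=\begin{cases}\widetilde\Theta(\sqrt T),&f(0)=\infty,\\ \widetilde\Theta(T^{2/3}),&f(0)<\infty.\end{cases}$$

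*(ii) Below the Bellman radius. Let $f$ be smooth and $\xi\in\{\rm core,sol\}$. For every $\gamma>0$,*

$$T^{\alpha(\nu)-\gamma}\lesssim\mathfrak R_\nu^\xi(T)\lesssim T^{\alpha(\nu)}\log^2T .$$

*For $\nu\le2$, the lower bound holds with $\gamma=0$.*

*(iii) No radius restriction. For smooth $f$,*
$$\mathfrak R^{\rm any}_\nu(T)=\widetilde\Theta\big(T^{\alpha(2^{\nu-1})}\big).$$

| Trap number $\nu$ | 1 | 2 | 3 | 4 | 5 | limit |
|---|---|---|---|---|---|---|
| Below $\delta_f^{\rm bell}$ | 1/2 | 3/5 | 5/8 | 7/11 | 9/14 | 2/3 |
| Any radius | 1/2 | 3/5 | 7/11 | 15/23 | 31/47 | 2/3 |

*Table 1: The smallest exponent valid for all fixed $S,A,B$, on regular instances.*

The two rows reflect two ways of exploring. Suppose the learner spends regret $\varepsilon$ per round and visits one trap with frequency $\rho$. It can afford a deviation of size $\sqrt{\varepsilon/\rho}$ there, so it reaches the next trap with frequency $\sqrt{\varepsilon\rho}$. Iterating gives frequency $\varepsilon^{1-2^{1-\nu}}$ at the last trap.

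Below the Bellman radius, the learner has another option. If the flow between successive traps is below $\chi$, it can announce a policy that closes this flow and then explore beyond it. It can afford this with frequency $\varepsilon/\chi$. If all flows exceed $\chi$, the last trap already has frequency $\chi^{\nu-1}$. The two cases balance at $\chi=\varepsilon^{1/\nu}$.

Both methods change the announcement when a rare state is reached. This cannot be avoided.

**Theorem 4.** *Let $f$ be smooth and $\nu\ge3$. Every learner that changes its announced policy at most $K\ge1$ times has expected regret*

$$\gtrsim\min\{T^{2/3},\,T/\sqrt K\}$$

*on some $(B,\nu)$-regular instance with $\delta<\delta_f^*(P)$.*

For three traps, the rate $T^{5/8}$ therefore requires $\widetilde\Omega(T^{3/4})$ changes. An algorithm that announces one policy per doubling episode has exponent at least $2/3$. Appendix C proves the lower bounds.

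## 7 Conclusion and limitations

With a shared budget, deletion can be as costly as creation is with separate budgets. On regular instances, the trap radii and the Bellman radius determine how costly it is.

For $\nu\ge3$ below the Bellman radius, we determine the supremum of the exponent over $S$, but not its value for each fixed $S$. We assume a communicating nominal kernel and do not treat generators that allow creation. Our constants can be very large in $S$. Algorithm 1 needs $B$ and $\nu$, and we do not claim that it runs in polynomial time.

## REFERENCES

Anonymous. Limits of online distributionally robust average-reward reinforcement learning. Submitted to ICLR, 2027.

G. Bartók, D. Pál, and C. Szepesvári. Minimax regret of finite partial-monitoring games in stochastic environments. *COLT*, 2011.

J. Dong, J. Li, B. Wang, and J. Zhang. Online policy optimization for robust MDP. arXiv:2209.13841, 2022.

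Y. He, Z. Liu, W. Wang, and P. Xu. Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. *ICML*, 2025.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11:1563–1600, 2010.

N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62(5):1142–1167, 2014.

B. Latham and M. Moharrami. Sublinear regret for online distributionally robust average-reward MDPs. arXiv:2612.48973, 2026.

T. Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. *COLT*, 2022.

C. Lu, Z. Chen, and N. Si. Distributionally robust average-reward reinforcement learning: Finite-sample guarantees under weak communication. arXiv:2609.32727, 2026.

C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120, 1993.

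S. Wang and N. Si. Bellman optimality of average-reward robust Markov decision processes with a constant gain. arXiv:2509.14203, 2025.

W. Wiesemann, D. Kuhn, and B. Rustem. Robust Markov decision processes. *Mathematics of Operations Research*, 38(1):153–183, 2013.

## A Trap geometry and coverage

### A.1 Basic properties

*Proof of Proposition 1.* Given $j$ disjoint $\delta$-closable sets, choose a witnessing action at each of their states and delete its exits. At most one row per state changes, so the kernel lies in $\mathcal U^P$. Each of the sets then contains a recurrent class. Conversely, a recurrent class of $Q_\pi$ is $\delta$-closable, as witnessed by any actions that $\pi$ uses on it. □

*Proof of Lemma 1.* Otherwise take counterexamples with $\kappa\to0$. Along a subsequence, $X$ is fixed, $p$ and $\tilde p$ converge to a common limit $p_\infty$, and $q\to q_\infty$ with $q_\infty(X)=0$. Lower semicontinuity gives $\theta_f(p_\infty(X))\le D_f(q_\infty\|p_\infty)\le\delta$. Hence $p_\infty(X)<1$, and continuity of $\theta_f$ there gives a contradiction. □

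### A.2 Poorly covered states contain a trap

In this appendix, a *trap* is a subset of $R$ that is $(\delta+1/B)$-closable for $\widetilde P$. There are no $\nu+1$ pairwise disjoint traps. Note that $\beta\ge\pi/2$.

**Lemma 2.** *Let $m'$ be $m[2\pi]$ or $m[4\beta]$, and let $\rho\in(0,1]$. There is $\rho'\le\rho$ with $\rho'\gtrsim\rho$ such that $W:=\{s\in R:v(s)<\rho'm'(s)\}$ is either empty or contains a trap $Z$ with $\min_Zv\gtrsim\max_Wv$.*

*Proof.* Put $M=8BS(A/\kappa)^S$. By the pigeonhole principle, for some $\rho'\in\{\rho M^{-i}:0\le i\le S\}$, no ratio $v(s)/m'(s)$ lies in $[\rho'/M,\rho')$. Suppose $W\ne\varnothing$, and let $s$ maximize $v$ on $W$. Choose $Q,\sigma,\mu$ in the definition of $m'$ with

$$\mu(s)\ge\tfrac12m'(s)>\frac{Mv(s)}{2\rho'}.$$

We have $\sigma\le4\beta$, and $Q\le B\widetilde P$ entrywise, so $Q_\sigma\le4B\widetilde P_\beta$. Outside $W$, we have $\mu\le m'\le v/\rho'$. The stationary flow into $W$ therefore satisfies

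$$\sum_{y\notin W,\,z\in W}\mu(y)Q_\sigma(y,z)\le\frac{4B}{\rho'}\sum_{z\in W}v(z)\le\frac{4BSv(s)}{\rho'}<\Big(\frac\kappa A\Big)^S\mu(s).\tag{5}$$

The flow out of $W$ is equal to the flow in.

Let $a(y)$ be a most likely action of $\sigma_y$. Call an edge $y\to z$ *heavy* if $Q(z\mid y,a(y))>\kappa$, and let $Z$ be the set reachable from $s$ along heavy edges. On a heavy edge, $Q_\sigma(y,z)\ge\kappa/A$ and $\widetilde P_\beta(y,z)\ge\kappa/(4AB)$.

If a simple heavy path from $s$ left $W$, its first exit edge would carry flow at least $(\kappa/A)^S\mu(s)$, contradicting (5). Hence $Z\subseteq W$. Stationarity of $v$ gives $v\ge(\kappa/(4AB))^Sv(s)$ on $Z$. Finally, $Q(Z^c\mid y,a(y))\le S\kappa$ for $y\in Z$, so $Z$ is a trap by Lemma 1. □

### A.3 Proof of Theorem 1

We have $\beta_y\ge\frac34\max\{d_y,d_y'\}u_y$. By (4), every $a\in\operatorname{supp}\pi_y$ satisfies

$$v(y)\beta(a\mid y)\gtrsim\min\big\{v(y),\sqrt{\varepsilon v(y)/m(y)}\big\},\tag{6}$$

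$$v(y)\beta(a\mid y)\gtrsim\min\{v(y),\varepsilon/\chi\}\quad\text{if }y\text{ is free}.\tag{7}$$

By stationarity, the same lower bounds apply to $v(z)$ for every successor $z$ of $y$ under $\widetilde P_\pi$.

Let $s_0$ maximize $v$, so that $v(s_0)\ge1/S$. Every state of $R$ is reachable from $s_0$ in fewer than $S$ steps. Since $m\le1$, applying (6) along such paths proves the first assertion.

Put $\rho_j=\varepsilon^{1-2^{1-j}}$ in plain mode and $\rho_j=\chi^{j-1}$ in closing mode. In both cases $\rho_\nu=\varepsilon^{1-1/n}$. We prove the following for $j=1,\dots,\nu$.

> **Claim.** Either $v\gtrsim\rho_\nu$ on all of $R$, or there are $j$ disjoint traps on which $v\ge c_j\rho_j$, for a constant $c_j>0$.

For $j=1$, take the states reachable from $s_0$ under $\widetilde P$ when a most likely action of $\pi$ is used at each state. This set is nominally closable, and $v\gtrsim1$ on it.

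Suppose the second alternative holds for some $j<\nu$. Apply Lemma 2 with $m'=m$ and $\rho=c_j\rho_j$ to obtain $\rho'$ and $W$. The set $W$ misses the $j$ traps already found, one of which contains $s_0$.

*Plain mode.* Outside $W$, the right side of (6) is $\gtrsim\min\{v(y),\rho_{j+1}\}$, because $\sqrt{\varepsilon\rho_j}=\rho_{j+1}$. If $W$ is empty, propagation from $s_0$ gives $v\gtrsim\rho_{j+1}\ge\rho_\nu$ everywhere. Otherwise, follow a simple path from $s_0$ to its first state in $W$. This gives $\max_Wv\gtrsim\rho_{j+1}$, and Lemma 2 supplies the next trap.

*Closing mode.* Put $M_1=4BS$ and $\tau_0=\rho'\chi/(SM_1^{S+1})$. If some state of $W$ has $v>\tau_0$, Lemma 2 supplies the next trap. Otherwise we show that every state of $W$ is free.

Choose $\tau\in\{\tau_0M_1^i:0\le i\le S\}$ such that no value of $v$ lies in $(\tau,M_1\tau]$. The set $J=\{v>\tau\}$ contains $s_0$ and misses $W$. For $y\in J$, let $w_y$ be the $\pi_y$-mass of the actions that can leave $J$. Then

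$$w_y\le2B\,\widetilde P_\beta(y,J^c)\le\frac{2BS\tau}{v(y)}\le\frac12 .$$

Let $\sigma_y$ be $\pi_y$ conditioned on the other actions, and set $\sigma=\pi$ outside $J$. Then $\sigma\le2\pi$ and $J$ is closed. Since $m\le v/\rho'$ on $J$,

$$\sum_{y\in J}m(y)\|\sigma_y-\pi_y\|_1=2\sum_{y\in J}m(y)w_y\le\frac{4BS^2\tau}{\rho'}\le\chi .$$

So all states of $W$ are free. Use (7) on $W$ and (6) outside it. We have $\varepsilon/\chi=\rho_\nu$, and $\sqrt{\varepsilon\rho_j}\ge\rho_\nu$ because $j\le\nu-1$. Propagation from $s_0$ gives $v\gtrsim\rho_\nu$ everywhere. This proves the claim.

Since there are no $\nu+1$ disjoint traps, the claim for $j=\nu$ shows that every trap contains a state with $v\ge c\rho_\nu$, for a constant $c>0$. Apply Lemma 2 with $m'=m[4\beta]$ and $\rho=c\rho_\nu$. On the resulting set $W$ we have $v<c\rho_\nu$, so $W$ contains no trap. Hence $W$ is empty, which is the second assertion. □

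## B Online regret

### B.1 The loss of an announced policy

Let $(P,r)$ and $(\widetilde P,r)$ be $B$-bounded. Let $(\tilde g,h)$ solve (2) for $\widetilde P$, with $\operatorname{sp}(h)\le B$ and greedy policy $\pi$. Put

$$e(s,a):=\|P_{s,a}-\widetilde P_{s,a}\|_1,\qquad\Delta_s(b):=\tilde g+h(s)-\Phi_{\widetilde P,s}(b,h).$$

**Lemma 3.** *Let $\sigma$ be a policy, let $Q\in\mathcal U^P$, and let $\mu$ be the Cesàro limit law of $Q_\sigma$ from $s$. Then*

$$\tilde g-g_Q^\sigma(s)\le\sum_y\mu(y)\Big[\Delta_y(\sigma_y)+B^2\sum_a\sigma(a\mid y)e(y,a)\Big].\tag{8}$$

*Moreover, $\Delta_y(b)\lesssim\|b-\pi_y\|_1$. If $f$ is smooth and $\pi$ satisfies the price condition, then $\Delta_y(b)\lesssim\|b-\pi_y\|_1^2$ whenever $\operatorname{supp}b\subseteq\operatorname{supp}\pi_y$.*

*Proof.* Regard $\Phi$ as a function of one nominal row, for action $a$. It is convex, by joint convexity of $D_f$. Its oscillation is at most $b(a)B$: if the row changes to $p'$, replacing $Q_{y,a}$ by $p'$ preserves feasibility.

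Let $\tau=Be(y,a)$. If $\tau<1$, then $\widetilde P_{y,a}=(1-\tau)P_{y,a}+\tau p'$ for a probability vector $p'$. Changing this row from $P$ to $\widetilde P$ therefore increases $\Phi$ by at most $\tau b(a)B$. For $\tau\ge1$, the oscillation bound gives the same conclusion. Changing the rows in turn, we obtain

$$\sum_a\sigma(a\mid y)\big[r(y,a)+Q_{y,a}^\top h\big]\ge\tilde g+h(y)-\Delta_y(\sigma_y)-B^2\sum_a\sigma(a\mid y)e(y,a).$$

Averaging over $\mu$ cancels $h$ and gives (8). The linear bound holds because $\Phi$ is Lipschitz in $b$.

The quadratic bound is trivial if $\pi_y$ is deterministic. Otherwise let $\lambda\ge1/B$ be a price, and define

$$G(b):=\sum_a\min_q\big\{b(a)[r(y,a)+q^\top h]+\lambda D_f(q\|\widetilde P_{y,a})\big\}-\lambda\delta .$$

We have $G(b)\le\Phi_{\widetilde P,y}(b,h)$, with equality at $\pi_y$. Hence $\pi_y$ maximizes $G$ on the simplex. Each inner objective is strongly convex in $q$, with modulus at least $\lambda\inf_{(0,B]}f''$. Thus $G$ has a Lipschitz gradient, with a uniform constant. Its derivative at $\pi_y$ vanishes along the face spanned by $\operatorname{supp}\pi_y$. Therefore $\Delta_y(b)\le G(\pi_y)-G(b)\lesssim\|b-\pi_y\|_1^2$. □

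We also use a consequence of the Markov chain tree theorem (see O'Cinneide, 1993). If two irreducible chains on at most $S$ states have entries within a factor $C$ of each other, then their stationary laws are within a factor $C^{2S}$.

### B.2 Proof of Theorem 2(i)

Uniform play reaches any state–action pair in $O(1)$ expected steps, and there are $O(\log T)$ episodes. The initial phase and the walks to $R$ thus cost $O(\log T)$.

In the analysis, we omit the $T^{-2}$ component from the action draws, while keeping it in the announcements. By coupling, this changes expected regret by at most one. Episodes that start with $P$ outside the confidence set cost at most one in total expectation.

Fix any other episode, and condition on the history when it enters $R$. The rows of $P$ and $\widetilde P$ are within $\kappa<1/B$, so their supports agree and $\mathcal U^P\subseteq\mathcal Q$. Also $g\le\tilde g+1/T$. The process follows $P_\beta$ on $R$. Put

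$$x(y,a):=m[4\beta](y)\,\beta(a\mid y)\le1,\qquad E:=\sum_{y\in R,\,a}x(y,a)e(y,a).$$

*Local announcements.* Let $\sigma$ be the local policy at $s$. It satisfies $\sigma\le4\beta$ on $R$. It agrees with $\pi$ away from $s$, and $\sigma_s\ge\frac34\pi_s$. For any $Q$, the mean return time to $s$ under $\sigma$ is therefore at least $3/4$ of that under $\pi$. Kac's formula gives $\mu(s)\le\frac43m(s)$. By Lemma 3,

$$L(\sigma,s)\lesssim1/T+m(s)d_s^2+E.$$

*Closing announcements.* The set $J$ is nominally closable for $P$, and is closed under the announced policy for every $Q\in\mathcal U^P$. Outside $J$, that policy uses every action. A recurrent class outside $J$ would thus be $\delta$-closed, contradicting $\delta<\delta_f^{\rm bell}(P)$. Hence $\mu$ is supported on $J$, and $\mu\le m$. By (3) and Lemma 3, the loss is $\lesssim1/T+\chi+E$.

Combining the two cases with (4), the expected loss of a round at $s$ is

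$$\lesssim\varepsilon/v(s)+E.\tag{9}$$

*Summation.* Let $v^P$ be the stationary law of $P_\beta$ on $R$. The tree theorem gives $v^P\asymp v$. By Theorem 1, every edge has stationary flow $\gtrsim\varepsilon$. Kac's formula for the chain of consecutive pairs bounds the hitting time of $z$ from $y$ by the reciprocal of the flow on $y\to z$. Hence the largest expected hitting time $H$ satisfies $H\lesssim1/\varepsilon$.

Let $\tau$ be the remaining episode length, truncated at the horizon, and let $N$ count visits during it. The expected hitting time $U$ of a state $y$ satisfies $U-P_\beta U=1-\mathbf 1_y/v^P(y)$. Optional stopping gives

$$\big|\mathbb E\tau-\mathbb EN(y)/v^P(y)\big|\le H.\tag{10}$$

The first term of (9) therefore contributes $\lesssim\varepsilon(\mathbb E\tau+H)$.

For the second term, put $\rho=\varepsilon^{1-1/n}$. Theorem 1 gives $x(y,a)\lesssim v^P(y)\beta(a\mid y)/\rho$. Also $\mathbb EN(y,a)=\beta(a\mid y)\mathbb EN(y)$ and $e\le\min\{2,\ \varepsilon+e^2/\varepsilon\}$. By (10), each pair $(y,a)$ satisfies

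$$xe\,\mathbb E\tau\le2H+(\mathbb E\tau-H)_+\,xe\lesssim H+\varepsilon\mathbb E\tau+\frac{e^2\,\mathbb EN(y,a)}{\rho\varepsilon}.$$

The doubling rule gives $e^2N(y,a)\lesssim\log T$. Summing over pairs and episodes,

$$\mathbb E\operatorname{Reg}(T)\lesssim\varepsilon T+\frac{\log^2T}{\rho\varepsilon}.\tag{11}$$

Substituting $\varepsilon=T^{-n/(3n-1)}$ proves (i). □

### B.3 Proof of Theorem 2(ii)

Play uniformly until each row has $\lceil T^{2/3}\rceil$ samples, which takes $O(T^{2/3})$ expected steps. Then commit to the greedy policy of an optimistic $B$-bounded instance in the confidence set. By (8), its loss per round is $\lesssim T^{-1/3}\sqrt{\log T}$ on the confidence event. This proves the first bound.

Now let $f(0)=\infty$. For $Q\in\mathcal U^P$, each likelihood ratio on the support of $P$ satisfies $f(Q/P)\le B\delta$. Hence $Q\asymp P$ entrywise.

Run Algorithm 1 over $B$-bounded instances, with $\kappa=1/(2B)$ and $\varepsilon=T^{-1/2}$. Replace (4) by $d_s=\min\{1/4,\varepsilon/v(s)\}$ and $d_s'=0$, and announce $\beta$ itself on $R$. Propagation from $s_0$ again shows that all flows are $\gtrsim\varepsilon$. By the tree theorem, every adversarial stationary law on $R$ is $\asymp v$. Lemma 3 bounds the loss by a constant times $\varepsilon+\sum v(y)\beta(a\mid y)e(y,a)$. The summation above then gives (11) with $\rho=1$. □

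## C Lower bounds

We use bounded real rewards. A fixed affine map sends them into $[0,1]$ and multiplies losses, spans and prices by a constant. Throughout, $\varepsilon$ is sufficiently small. Except in C.5, we assume $f(0)<\infty$ and $\nu\ge2$.

### C.1 Decision gadgets

Choose $\ell\in(0,1/2)$ with $\theta_f(\ell)<\delta$ and $\theta_f(1-\ell)>\delta+1$, and put $p=1-\ell$.

The process alternates between *decision states* and single-action *outcome states*. We call two such steps a *move*. The actions *stay* and *hop* each lead to their own pair of outcome states, a good one with probability $p$ and a bad one otherwise. The good outcome pays the action's *stake*, and the bad one pays zero. The two outcomes have the same transition row. Hop always has stake one.

Define

$$D(x):=D_f\big(\mathrm{Ber}(p-x)\|\mathrm{Ber}(p)\big),\qquad\Psi(b,b'):=\max\{bx+b'x':D(x)+D(x')\le\delta\}.$$

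The number $\bar x:=\Psi(1,0)$ lies in $(0,p)$ and satisfies $D(\bar x)=\delta$.

Suppose stay has stake $\varsigma$, and the policy hops with probability $\eta$ and stays otherwise. The adversary can lower the expected reward of the move by exactly $\Psi(\varsigma(1-\eta),\eta)$. By choosing the two rewards at the decision state, we can make the worst-case reward equal to $-\phi(\eta)$, for any $\phi$ that differs from this expression by an affine function. We use two choices.

**Smooth gadget with target $\eta^*$.** Let $f$ be smooth, take $\varsigma=1$, and put $\psi(\eta)=\Psi(1-\eta,\eta)$. Since $D''>0$ and $D'(0)=0$, the arc $D(x)+D(x')=\delta$, $x,x'\ge0$, is $C^2$ with positive curvature. Its normals cover the closed first quadrant. Hence $\psi$ is $C^2$ with $\psi''>0$ on $[0,1]$. Subtracting the tangent at $\eta^*$ gives

$$\phi(\eta)\asymp(\eta-\eta^*)^2\quad\text{uniformly in }\eta,\eta^*\in[0,1].\tag{12}$$

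The multiplier satisfies $1-\eta=\lambda D'(x)$ and $\eta=\lambda D'(x')$. Thus $\lambda\ge1/(2D'(\bar x))$ for every $\eta$.

**Sharp gadget.** Take $\varsigma=\varepsilon$. The choice $x=x'=\bar x$ is infeasible, so $\Psi(1,1)<2\bar x$. Fix $c_0\in(\Psi(1,1)-\bar x,\bar x)$ and put

$$\psi(\eta)=\Psi(\varepsilon(1-\eta),\eta)-\varepsilon(1-\eta)\bar x-c_0\eta,\qquad\phi=\psi-\min\psi .$$

We have $\psi(0)=0$ and $-\psi(\varepsilon/(1+\varepsilon))\asymp\varepsilon$. Also $\psi(\eta)\ge\max\{-c_0\eta,\ (\bar x-c_0)\eta-\varepsilon\bar x\}$. Therefore

$$\phi(0)\asymp\varepsilon,\qquad\eta\lesssim\phi(\eta)+\varepsilon,\qquad\phi(\eta)+\eta\ge\phi(0).\tag{13}$$

### C.2 The two models

Arrange the decision states in a line, divided into $\nu$ blocks. The first state of block $j$ is its *head* $z_j$. Block $\nu$ consists of $z_\nu$ alone. All other decision states carry gadgets. Block lengths will be at most a constant $k$. The last gadget will be sharp, or smooth with target $\sqrt\varepsilon$. Its value $\phi_0:=\phi(0)$ satisfies $\phi_0\asymp\varepsilon$.

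After a stay in block $j$, the outcome state leads to $z_j$ with probability $1-\ell$ and *leaks* to $z_1$ with probability $\ell$. A third action, *escape*, leads to $z_1$ in one deterministic move with total reward $-1$. There are two variants.

- **Open.** A hop always leads to the next decision state. Escape is available at $z_2,\dots,z_\nu$.
- **Sealed.** Each block $j<\nu$ is a single smooth gadget with target $\sqrt\varepsilon$. After a hop, the outcome state leads to $z_{j+1}$ with probability $\ell$ and to $z_j$ otherwise. Escape is available only at $z_\nu$.

The state $z_\nu$ has only stay and escape. In model $+$, its stay has stake one and worst-case reward zero. Model $-$ differs only in that the good outcome of this action has probability

$$p'=p\,\big[1-4\phi_0/(p-\bar x)\big].$$

The smallest feasible good-outcome probability is a convex function of the nominal one, and vanishes at zero. Hence this stay has worst-case reward at most $-4\phi_0$ in model $-$. The initial state is $z_1$.

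**Lemma 4.** *For a constant $B$, both models are $B$-bounded and have trap number $\nu$. If all gadgets are smooth, they are $(B,\nu)$-regular. Open models satisfy $\delta<\delta_f^*(P)$.*

*Proof.* The kernels are communicating, and their positive entries are bounded below.

Each row has a successor whose deletion cost exceeds $\delta+1$. Following such successors from a decision state leads to a head or to the next decision state. Thus every $(\delta+1)$-closable set contains a head. Conversely, each head together with its stay outcomes is $\delta$-closable. This gives the trap number and its margin.

In an open model, the core contains a path from every state to every decision state. A set closed in the core under all actions thus contains all decision states, while a set closed under some policy contains at least one. Hence $\delta<\delta_f^*(P)$.

It remains to solve (2). It suffices to specify $h$ on decision states, since (2) then defines it on outcome states.

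In model $+$, take $g=0$ and $h=0$.

In the open model $-$, the controller can travel between any two decision states with certainty in a bounded number of steps. The discounted robust values therefore have uniformly bounded span. A limit point of their normalizations, as the discount factor tends to one, solves (2).

In the sealed model $-$, take $g=-\phi_0/2$ and $h(z_j)=-(j-1)c_1$, where $c_1=(1-\phi_0)/(\nu-1)$. After a stay, the adversary's best response deletes the leak. At $z_j$ with $j<\nu$, the two-step backup is at most

$$h(z_j)-\phi(\eta)-\ell c_1\eta\le h(z_j)-\phi_0,$$

because $\phi$ is convex and $|\phi'(0)|\lesssim\sqrt\varepsilon$. The value $h(z_j)-\phi_0$ is attained at $\eta=0$. At $z_\nu$, escape attains $-1=h(z_\nu)-\phi_0$, and stay does worse. So (2) holds.

Finally, each backup is affine in the escape probability, so we can choose greedy rows that escape with probability zero or one. In any solution, the biases of paired outcomes differ by their stake. The multiplier bound of C.1 thus applies to every nondeterministic row. □

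### C.3 Reduction to counting visits

Fix a policy, and consider adversaries that minimize the reward of each move and may also delete transitions of mass $\ell$ at outcome states.

At a decision state $s$, let $\zeta_s$ be the escape probability, and let $\eta_s$ be the hop probability given no escape. Let $\mu$ be the Cesàro law of the chain on decision states, started from the state at which the loss is evaluated. With $\phi=0$ at $z_\nu$, the loss in model $+$ satisfies

$$2L_+\ge\sum_s\mu(s)\big[\zeta_s+(1-\zeta_s)\phi_s(\eta_s)\big].\tag{14}$$

Call the bracket the *cost* of a move. A *pass* through block $j<\nu$ starts at $z_j$ and ends on the next arrival at any head. Let $\Gamma_j$ be its expected cost, $o_j$ its probability of ending at $z_{j+1}$, and $\zeta_j$ its escape probability. All blocks we use satisfy

$$\Gamma_j+o_j\gtrsim\varepsilon.\tag{15}$$

For a single sharp gadget this follows from (13), and for a single smooth gadget with target $\sqrt\varepsilon$ it follows from (12). Longer blocks are checked in C.4.

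Let $\mathcal R_\pm$ be a learner's expected regrets in the two models. Let $N(s)$ and $Y(s)$ be its expected numbers of visits and hops at $s$ in model $+$. Under the nominal kernel, each pass through a block $j\ge2$, and each move at $z_\nu$, leaves the block with probability at least $\ell$. Hence

$$N(s')\le Y(s)/\ell\quad\text{if }s'\text{ is the decision state after }s.\tag{16}$$

**Lemma 5.** *There is a constant $c>0$ such that $\varepsilon^2N(z_\nu)\le c$ implies $\max\{\mathcal R_+,\mathcal R_-\}\gtrsim\varepsilon T$.*

*Proof.* We first show that $L_+(\pi,s)+L_-(\pi,s)\gtrsim\varepsilon$ for all $\pi$ and $s$. Let the adversary delete all leaks and nothing else. The law $\mu$ is the same in both models.

Suppose $\mu(z_\nu)\ge1/2$. The gain in model $-$ is then at most $-\phi_0$. The optimal gain there is at least $-\phi_0/2$: from $z_1$, never escape, always stay at the last gadget, and minimize $\phi$ at the others. So $L_-\ge\phi_0/2$.

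Otherwise $\mu(z_j)\gtrsim1$ for some $j<\nu$. The forward flow $\mu(z_j)o_j$ must be balanced by escapes, whose total frequency is at most $2L_+$. With (14) and (15), this gives $4L_+\ge\mu(z_j)(\Gamma_j+o_j)\gtrsim\varepsilon$.

By the chain rule, the KL divergence between the two interaction laws is $\lesssim\varepsilon^2N(z_\nu)$. For small $c$, Pinsker's inequality bounds their total variation by $1/2$. Integrating $L_++L_-\gtrsim\varepsilon$ against the common part of the two laws, and summing over time, proves the lemma. □

We apply the lemma as follows. Suppose that

$$\mathcal R_+\le\varepsilon T\quad\Longrightarrow\quad N(z_\nu)\lesssim T\varepsilon^b.\tag{17}$$

Taking $\varepsilon$ to be a small multiple of $T^{-1/(2+b)}$ gives regret $\gtrsim T^{(1+b)/(2+b)}$. For $b=1-1/n$, this exponent is $\alpha(n)$. In C.4 we therefore assume $\mathcal R_+\le\varepsilon T$.

### C.4 The four constructions

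**Theorem 3(i) with $f(0)<\infty$.** Use the open model with $\nu=2$ and one sharp gadget. If the adversary keeps the leak, then $\mu(z_1)\gtrsim1$. By (13) and (14), the hop probability is $\lesssim L_++\varepsilon$. By (16), $N(z_2)\lesssim\varepsilon T$. This is (17) with $b=1$. □

**Theorem 3(iii) for $\nu\ge2$.** Use the sealed model. For $j<\nu$, the adversary can delete both exits of block $j$. Hence $L_+(\pi,z_j)\ge\phi(\eta)/2$, and so $\eta\lesssim\sqrt\varepsilon+\sqrt{L_+(\pi,z_j)}$. By (16) and Cauchy–Schwarz,

$$N(z_{j+1})\lesssim\sqrt\varepsilon\,N(z_j)+\sqrt{N(z_j)\mathcal R_+}\lesssim\sqrt{\varepsilon T\,N(z_j)} .$$

Starting from $N(z_1)\le T$ gives (17) with $b=1-2^{1-\nu}$. □

**Theorem 3(ii) for $\nu\ge2$.** Use the open model. Fix $k$, and put $\chi=\varepsilon^{1/\nu}$ and $F=\chi^{1-2^{-k}}\ge\chi$. Blocks $1,\dots,\nu-2$ are *long*: each has $k$ smooth gadgets with targets $\eta_i^*=\chi^{2^{-i}}$, $i=1,\dots,k$. Block $\nu-1$ is one smooth gadget with target $\sqrt\varepsilon$.

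*Step 1: a single long block.* Put

$$w_i=\prod_{i'<i}\eta_{i'},\qquad w_i^*=\prod_{i'<i}\eta_{i'}^*,\qquad\omega_i=w_i/w_i^*,\qquad\Gamma^\circ=\sum_{i\le k}w_i\phi_i(\eta_i).$$

Then $\Gamma=\zeta+(1-\zeta)\Gamma^\circ$ and $o=(1-\zeta)F\omega_{k+1}$. The targets satisfy $w_i^*(\eta_i^*)^2=\chi$. By (12),

$$|\omega_{i+1}-\omega_i|=\frac{w_i|\eta_i-\eta_i^*|}{w_i^*\eta_i^*}\lesssim\sqrt{\omega_i\Gamma^\circ/\chi},\qquad\omega_1=1 .$$

Iterating this inequality has two consequences. First,

$$o+\zeta\lesssim F(1+\Gamma/\chi).\tag{18}$$

Second, there is a constant $c_2>0$ such that $\Gamma\le c_2\chi$ forces $\zeta\le\min\{F,1/2\}$ and $\omega_i\in[1/2,2]$ for all $i$. We then call the block *faithful*. A faithful block has $o\ge F/4$ and $\eta_i\le4\eta_i^*$. In particular, every long block satisfies (15).

*Step 2: the weight of a block.* Let $j\le\nu-1$, and suppose all earlier blocks are faithful. Let the adversary delete the leaks in blocks up to $j$ and keep the later ones.

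From a later block, the chain reaches $z_1$ in $O(1)$ expected moves. It leaves an earlier block in $O(1/F)$ expected moves, going forward with probability at least $1/5$. Thus it reaches $z_j$ from any state in $O(1/F)$ expected moves. The renewal-reward formula at $z_j$ gives, from every state,

$$L_+\gtrsim\frac{\Gamma_j}{1+(o_j+\zeta_j)/F}.\tag{19}$$

For a long block, (18) and (19) give $L_+\gtrsim\min\{\Gamma_j,\chi\}$. By induction on $j$, there is $c_3>0$ such that $L_+\le c_3\chi$ makes all long blocks faithful.

For a single smooth gadget with target $\sqrt\varepsilon$, (12) gives

$$o>2\sqrt\varepsilon\quad\Longrightarrow\quad\Gamma\gtrsim\zeta+o^2\ge o(o+\zeta).\tag{20}$$

So if all long blocks are faithful and $o_{\nu-1}>2\sqrt\varepsilon$, then (19) gives $L_+\gtrsim\min\{o_{\nu-1}^2,Fo_{\nu-1}\}$.

Consequently, for every policy and evaluation state,

$$\eta_i\lesssim\eta_i^*+L_+/\chi\ \text{ in long blocks},\qquad o_{\nu-1}\lesssim\sqrt\varepsilon+\sqrt{L_+}+L_+/\chi .\tag{21}$$

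We have just proved these bounds when $L_+\le c_3\chi$, and they are trivial otherwise.

*Step 3: visits.* Apply (16) and (21) along the long blocks. Since $\varepsilon/\chi=\chi^{\nu-1}$,

$$N(z_{\nu-1})\lesssim TF^{\nu-2}+\varepsilon T/\chi\lesssim TF^{\nu-2}.$$

Cauchy–Schwarz then gives

$$N(z_\nu)\lesssim\sqrt{\varepsilon TN(z_{\nu-1})}+\varepsilon T/\chi\lesssim T\sqrt{\varepsilon F^{\nu-2}} .$$

This is (17) with

$$b=1-\frac1\nu-2^{-k}\,\frac{\nu-2}{2\nu}.$$

For $\nu=2$, this equals $1/2$. For larger $\nu$, choose $k$ large in terms of $\gamma$. □

**Theorem 4.** It suffices to treat $\nu=3$. Use the open model in which blocks 1 and 2 are single smooth gadgets with target $\sqrt\varepsilon$. We claim that every policy satisfies

$$o_1o_2\lesssim L_++\varepsilon.\tag{22}$$

Keeping all leaks gives $\mu(z_1)\gtrsim1$, and hence $o_1^2\lesssim L_++\varepsilon$. This proves (22) unless $o_1>0$ and $o_2>\max\{o_1,2\sqrt\varepsilon\}$. In that case, delete only the leak of block 2. The mean return time to $z_2$ is $\lesssim(o_2+\zeta_2)/o_1$. By (20) and the renewal-reward formula, $L_+\gtrsim o_1o_2$.

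Each hop at $z_2$ ends a sojourn in block 2 that began with a hop at $z_1$ at some time $t$. At most $K$ sojourns contain a policy change. Given that a sojourn begins at time $t$, the probability that it contains no change and ends in a hop is at most $o_2(\pi_t)/\ell$. By (16) and (22),

$$N(z_3)\lesssim K+\mathbb E_+\sum_{t<T}o_1(\pi_t)o_2(\pi_t)\lesssim K+\varepsilon T .$$

Apply Lemma 5 with $\varepsilon$ a small multiple of $\min\{T^{-1/3},K^{-1/2}\}$. □

### C.5 The square-root cases

It remains to treat $\nu=1$ and the case $f(0)=\infty$. In the latter case, take $p=1/2$.

Use one decision state with actions stay and escape, both returning to it. Give the escape move total reward $-\varepsilon$. As in C.2, lowering the good-outcome probability by $O(\varepsilon)$ changes the worst-case reward of stay from $0$ in model $+$ to at most $-2\varepsilon$ in model $-$.

Both models are $B$-bounded and satisfy $\delta<\delta_f^*(P)$. Their greedy policies are deterministic, and every $(\delta+1)$-closable set contains the decision state. They are therefore $(B,1)$-regular when $f$ is smooth.

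Every policy has $L_++L_-\ge\varepsilon/2$, and the KL divergence between the interaction laws is $\lesssim\varepsilon^2T$. Take $\varepsilon$ to be a small multiple of $T^{-1/2}$. The last step in the proof of Lemma 5 gives regret $\gtrsim\sqrt T$.

Together with Theorem 2 and the nesting of the three regimes, these lower bounds prove Theorem 3. □
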